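# Short Proof of the Combettes–Trussell Theorem on Successive Projections in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider finitely many approximately compact sets in a metric space, the first of them boundedly compact, with a nonempty bounded intersection. Combettes and Trussell proved that successive projections started at a point of attraction either converge to a common point or cluster on a nontrivial continuum of common points, and that they converge if their distances to the intersection are summable. We give a short, self-contained proof of the entire theorem. We first derive the two required properties of projections from one inequality. Feasibility then follows by examining the cluster point farthest from the intersection, and connectedness by examining a change of sign. For sequences that eventually stay in a compact subset of the first set, the argument also gives a necessary and sufficient condition for the dichotomy.

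**Key Words.** Successive projections, approximately compact sets, cluster points, continua, metric spaces.

## 1. Introduction

A feasibility problem asks for a point in the intersection $S\neq\varnothing$ of given sets $S_1,\ldots,S_m$. The method of successive projections seeks such a point by moving to a nearest point of each set in turn. For closed convex sets in a Hilbert space, the iterates converge weakly to a point in $S$ (Ref. 1). Without convexity, they can be trapped away from $S$.

Combettes and Trussell (Ref. 2, Theorem 4.3) treated approximately compact sets in a metric space, with $S_1$ boundedly compact and $S$ bounded. They showed that iterates started at a point of attraction either converge to a point in $S$ or have a nontrivial continuum in $S$ as their set of cluster points. They also gave a summability condition that ensures convergence. Bauschke and Noll (Ref. 3) later showed that a continuum of cluster points can occur for two compact sets in the plane.

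Our purpose is to give a simpler proof of this theorem, with the same hypotheses and conclusions. It uses only the triangle inequality and the elementary properties of compact metric spaces. Section 2 contains the definitions, and Section 3 reviews the earlier arguments. The proof occupies Sections 4.1 and 4.2 and does not depend on Section 3. Its scope is discussed in Section 4.3, and Section 5 concludes the paper.

## 2. Successive Projections in Metric Spaces

Throughout, $(X,d)$ is a metric space and $B(x,r)$ is the closed ball with center $x$ and radius $r$. The terminology is that of Ref. 2.

**2.1. Set Properties.** For a nonempty set $A\subset X$, put $\phi_A(x)=\inf\{d(x,a)\mid a\in A\}$. This function is 1-Lipschitz. The set $A$ is *boundedly compact* when all the sets $A\cap B(x,r)$ are compact. It is *approximately compact* (Ref. 4) when, for any $y\in X$ and any points $v_k\in A$ with $d(y,v_k)\to\phi_A(y)$, some subsequence of $\{v_k\}$ has a limit in $A$. Such a limit is a nearest point to $y$ in $A$. A *nontrivial continuum* is a compact connected set with more than one point.

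**2.2. Cyclic Projections and Attraction.** From now on, $\Gamma=\{S_1,\ldots,S_m\}$ is an ordered collection of approximately compact subsets of $X$ with nonempty intersection $S$.

**Definition 2.1.** Let $\Pi_i(u)=\{v\in S_i\mid d(u,v)=\phi_{S_i}(u)\}$, and let $\Pi=\Pi_1\circ\cdots\circ\Pi_m$. Thus, $\Pi(x)$ consists of the points reached from $x$ by choosing nearest points in $S_m,\ldots,S_1$, in that order. A *sequence of successive projections* (SOSP) is a sequence $\{x_n\}_{n\ge0}$ with $x_{n+1}\in\Pi(x_n)$ for all $n$.

**Definition 2.2.** Let

$$Y=\{x\in S_1-S\mid \phi_S(x')\ge\phi_S(x)\text{ for some }x'\in\Pi(x)\},\tag{1}$$

and let $\rho=\inf\{\phi_S(x)\mid x\in Y\}$, with $\inf\varnothing=+\infty$. The *region of attraction* is

$$R=S\cup\{x\in S_1\mid\phi_S(x)<\rho\}.\tag{2}$$

A point $x_0$ is a *point of attraction* when every SOSP starting at $x_0$ has a term in $R$.

Clearly, $\Pi(x)\subset S_1$ for all $x$, and $\Pi(x)=\{x\}$ for $x\in S$. Hence, (1) gives, for $x\in S_1-Y$ and $x'\in\Pi(x)$,

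$$\phi_S(x')\ge\phi_S(x)\quad\Longrightarrow\quad x'=x\in S.\tag{3}$$

## 3. Review of Earlier Arguments

The only earlier proof of the theorem known to us is that of Ref. 2. After confining the sequence to a compact set, it proceeds in four stages.

(a) The map $\Pi$ is shown to be upper semicontinuous, by Singer's theorem on projection maps (Ref. 5) and Berge's theorem on compositions (Ref. 6).

(b) The eventual monotonicity of $\phi_S(x_n)$ and an argument by contradiction with open neighborhoods give $\phi_S(x_n)\to0$.

(c) A nearest point in $S$ is obtained from results of Efimov and Stechkin (Ref. 4). An induction and a summation over the cycle then give $d(x_n,x_{n+1})\le(2^m-1)\phi_S(x_n)$. Thus, the steps tend to zero, and they are summable if the distances to $S$ are.

(d) The dichotomy is deduced from a metric version, stated there without proof, of Ostrowski's theorem on sequences whose steps tend to zero (Ref. 7; see also Ref. 8).

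This plan is close to the theory of monotone algorithms of Zangwill (Ref. 9) and Meyer (Ref. 10). Meyer obtains the same kind of dichotomy for point-to-set maps in Euclidean spaces. An appeal to that theory would still require (a), (d), and the estimate in (c).

The proof below obtains the dichotomy from a single observation: when two consecutive iterates converge along a subsequence, the second limit lies in the image of the first under $\Pi$. We apply it twice, with different choices of indices. There is then no need to establish first that $\phi_S(x_n)$ converges or that the steps tend to zero.

The underlying ideas have classical sources. Lemma 4.1(ii) is a sequential counterpart of (a), and its use of minimizing sequences is the idea behind Singer's theorem. The doubling estimate in Lemma 4.1(i) appears in Ref. 2. Finding predecessors within a limit set and following an orbit as it crosses between two parts of that set are standard devices in dynamics; see LaSalle (Ref. 11). The second device also underlies Ostrowski's theorem. Our contribution is to combine these ideas into a direct proof, which also yields the more general Proposition 4.1.

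## 4. Convergence of Successive Projections

**4.1. Basic Inequality.** Everything needed about projections is contained in the next lemma.

**Lemma 4.1.** Every SOSP $\{x_n\}_{n\ge0}$ has the following properties:

(i) $d(s,x_{n+1})\le2^m d(s,x_n)$ for all $s\in S$ and all $n$;

(ii) if $x_n\to y$ along an infinite set of indices, then $x_{n+1}$ converges to a point of $\Pi(y)$ along an infinite subset of these indices.

**Proof.** For $u,y\in X$ and $v\in\Pi_i(u)$, we have

$$\phi_{S_i}(y)\le d(y,v)\le d(y,u)+\phi_{S_i}(u)\le\phi_{S_i}(y)+2d(y,u).\tag{4}$$

Taking $y=s$ shows that a projection at most doubles the distance to $s$, whence (i).

If $u_k\to y$ and $v_k\in\Pi_i(u_k)$, then (4) gives $d(y,v_k)\to\phi_{S_i}(y)$. Since $S_i$ is approximately compact, a subsequence of $\{v_k\}$ converges to a point of $\Pi_i(y)$. Applying this in turn to the $m$ projections leading from $x_n$ to $x_{n+1}$ gives (ii). □

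**4.2. Main Result.** We first treat any SOSP that stays in a compact set and does not cluster in $Y$.

**Proposition 4.1.** Let $\{x_n\}_{n\ge0}$ be a SOSP that eventually stays in a compact subset of $S_1$, and suppose that its set $C$ of cluster points does not meet $Y$. Then, the sequence converges to a point of $S$, or else $C$ is a nontrivial continuum contained in $S$. The first case holds if $\sum_{n\ge0}\phi_S(x_n)<+\infty$.

**Proof.** The set $C$ is a nonempty compact subset of $S_1-Y$. By compactness and Lemma 4.1(ii), every infinite set of indices has an infinite subset along which

$$x_n\to y,\qquad x_{n+1}\to y',\qquad\text{with } y\in C,\ \ y'\in\Pi(y).\tag{5}$$

*Feasibility.* Let $z$ be any maximizer of $\phi_S$ on $C$, and apply (5) to indices along which $x_{n+1}\to z$. Then, $y'=z$, so $\phi_S(y')\ge\phi_S(y)$, and (3) gives $z\in S$. The maximum is therefore zero. Hence, every point of $C$ is a maximizer, and $C\subset S$.

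*Connectedness.* Suppose that $C$ splits into disjoint nonempty closed sets $A_1$ and $A_2$. The continuous function $f=\phi_{A_1}-\phi_{A_2}$ is negative on $A_1$ and positive on $A_2$. Since the sequence clusters in both sets, $f(x_n)\le0<f(x_{n+1})$ for infinitely many $n$. Applying (5) to these indices gives $f(y)\le0\le f(y')$. But $y\in S$, so $y'=y$ and $f(y)=0$, which is impossible on $C$.

Thus, $C$ is a nontrivial continuum in $S$ or a single point of $S$. In the latter case, the sequence converges to that point, by compactness.

*Summability.* By Lemma 4.1(i), $d(x_n,x_{n+1})\le(2^m+1)d(s,x_n)$ for every $s\in S$. Therefore,

$$d(x_n,x_{n+1})\le(2^m+1)\phi_S(x_n).\tag{6}$$

If the right-hand side is summable, the sequence is Cauchy, and so it converges to its cluster point in $S$. □

The theorem of Combettes and Trussell now follows.

**Theorem 4.1.** Let $S_1,\ldots,S_m$ be approximately compact subsets of a metric space. Assume that $S_1$ is boundedly compact and that $S=\bigcap_{i=1}^mS_i$ is nonempty and bounded. Then, every SOSP $\{x_n\}_{n\ge0}$ starting at a point of attraction converges to a point of $S$, or else its set $C$ of cluster points is a nontrivial continuum contained in $S$. The first case holds if $\sum_{n\ge0}\phi_S(x_n)<+\infty$.

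**Proof.** Choose $\nu$ with $x_\nu\in R$. If $x_\nu\in S$, the sequence is constant from that index on, and we are done. Otherwise, $x_\nu\in S_1$ and $\phi_S(x_\nu)<\rho$, so the set

$$K=\{x\in S_1\mid\phi_S(x)\le\phi_S(x_\nu)\}$$

contains $x_\nu$ and does not meet $Y$. By (3), $\Pi$ maps $K$ into itself, so $x_n\in K$ for $n\ge\nu$. For any $s\in S$, the set $K$ is closed in the compact set $S_1\cap B(s,\phi_S(x_\nu)+\operatorname{diam}S)$. Hence, $K$ is compact and $C\subset K\subset S_1-Y$, and Proposition 4.1 applies. □

**4.3. Scope of the Argument.** The proof of Proposition 4.1 does not require $\phi_S$ to decrease along the sequence. We record what this gives beyond Theorem 4.1.

**Comment 4.1.** Either case of the dichotomy implies $C\subset S$, and $S$ does not meet $Y$. Thus, for a SOSP that eventually stays in a compact subset of $S_1$, the condition $C\cap Y=\varnothing$ is necessary as well as sufficient for the dichotomy.

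**Comment 4.2.** Suppose that, in the $n$th cycle, each projection of a point $u$ onto $S_i$ is replaced by a point $v\in S_i$ with $d(u,v)\le\phi_{S_i}(u)+\epsilon_n$, where $\epsilon_n\to0$. This adds $\epsilon_n$ to the upper bounds on $d(y,v)$ in (4), so Lemma 4.1(ii) still holds, with $\Pi$ denoting the exact map. The feasibility and connectedness arguments use only that part of the lemma. Hence, the dichotomy also holds for such an inexact sequence, provided that it eventually stays in a compact subset of $S_1$ and has no cluster point in $Y$.

**Example 4.1.** On the real line, let $T=\{4^{-k}\mid k=0,1,2,\ldots\}$, and consider the compact sets

$$S_1=\{0\}\cup T\cup(-T),\qquad S_2=\{0\}\cup\tfrac34T\cup\left(-\tfrac12T\right).\tag{7}$$

Then, Proposition 4.1 applies to the SOSP starting at $-1$, although $-1$ is not a point of attraction.

**Proof.** We have $S=\{0\}$. For $t\in T$, the unique projections onto $S_2$ and then $S_1$ are

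$$t\mapsto3t/4\mapsto t,\qquad -t\mapsto-t/2\mapsto-t/4.$$

Hence, $Y=T$, $\rho=0$, and $R=\{0\}$. The SOSP $x_n=-4^{-n}$ never enters $R$, but it stays in the compact set $S_1\cap[-1,0]$, which does not meet $Y$. □

## 5. Conclusions

The theorem of Combettes and Trussell has been proved in full from inequality (4). That inequality permits passage to the limit in one cycle of projections, and two choices of indices then give the feasibility and the connectedness of the cluster set. The same inequality gives the summability criterion. The boundedness of $S$, the bounded compactness of $S_1$, and the attraction hypothesis serve only to keep the iterates in a compact subset of $S_1-Y$.
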